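\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\word}[1]{\langle #1\rangle}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\A}{\mathit{Act}}
\newcommand{\Prop}{\mathit{Prop}}
\newcommand{\Sim}{\sqsubseteq}
\newcommand{\dist}{\mathcal{D}}
\newcommand{\step}{\delta}
\newcommand{\Lab}{\mathcal{L}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\lift}[1]{\mathrel{\overline{#1}}}
\newcommand{\pone}{\mathtt{I}}
\newcommand{\ptwo}{\mathtt{I\!I}}
\newcommand{\porder}{\preceq}
\newcommand{\Id}{\mathtt{Id}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\comp}{\mathbin{;}}

\begin{document}

\title{A Short Proof of the Partition Characterisation of
Probabilistic~Alternating~Simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A theorem of Zhang and Pang characterises the largest probabilistic alternating
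simulation (PA-simulation) of a finite two-player probabilistic game structure
as the limit of a sequence of partition pairs. We give a short, self-contained
proof of the full theorem, which rests on the single fact that weight functions
compose. Zhang and Pang also claim that the limit is computable in polynomial
time. We show that this claim is false unless $\mathrm{P}=\mathrm{NP}$: deciding
whether one state simulates another is coNP-hard when the action sets are part
of the input. For rational transition probabilities, we prove that the limit is
computable in polynomial space, and in polynomial time if the game is turn-based.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A simulation relation allows a property established for one system to be carried
over to another, and so justifies replacing a large model by a small one.
The notion has been adapted both to systems with random
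transitions~\cite{JL91,SL95} and to games~\cite{AHKV98}. Probabilistic game
structures (PGSs) have both features. Two players move at the same time, each may
randomise, and their moves select a distribution over next states. The
corresponding relation, probabilistic alternating simulation (PA-simulation),
compares what one of the players can enforce from two states~\cite{ZP10}.

Zhang and Pang~\cite{ZP12} approach the largest PA-simulation of a finite
two-player PGS through the generalised coarsest partition problem (GCPP). They
define a refinement operator $\rho$ on partially ordered partitions of the state
space. Their main theorem~\cite[Theorem~1]{ZP12} says that iterating $\rho$,
starting from the partition by labels, produces the largest
PA-simulation.\footnote{Numbered statements of~\cite{ZP12,ZP20} are cited from
the arXiv versions.} Their proof, the only one we know of, builds $\rho$ block by
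block, shows that the result is maximal, shows that $\rho$ is monotonic, and then
compares the iterates with the quotient by the largest PA-simulation. The
existence and transitivity of that relation are used without proof, as is the
passage between distributions on blocks and distributions on states.

In this paper we prove the theorem without constructing any blocks. Membership of
a state in a block is itself a relation, and can be lifted to distributions like
any other. One formula for composing weight functions then does two jobs: it
removes the blocks from the definition of $\rho$, and it shows that $\rho$
exists. What remains is a decreasing chain of subsets of a finite set. The
existence and transitivity of the largest PA-simulation, and the monotonicity of
$\rho$, come out as consequences.

The theorem is used in~\cite{ZP12} to support a further claim, that the largest
PA-simulation can always be computed in polynomial time. We do not prove that
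claim, because it is false unless $\mathrm{P}=\mathrm{NP}$. The algorithm
of~\cite{ZP12} gives a wrong answer on a game with three states
(Example~\ref{ex:pennies}), and the problem is coNP-hard when the action sets are
part of the input (Theorem~\ref{thm:hard}). For rational probabilities we prove a
polynomial space bound in general, and a polynomial time bound for turn-based
games (Theorem~\ref{thm:upper}).

\paragraph{Related work.}
The representation of preorders by partition pairs, and the GCPP, come from
Gentilini et al.~\cite{GPP03}, with a correction by van Glabbeek and
Ploeger~\cite{GP08}. The tools of our proof are standard. Composition of weight
functions is the gluing lemma of optimal transport~\cite{Vil03}, and is the usual
reason why probabilistic simulation is transitive~\cite{JL91,Seg95}. Its role for
general liftings is familiar from coalgebra~\cite{HJ04}. Approximating a
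behavioural relation from above is also classical~\cite{Mil89,BEM00}. The
relations $R_i$ used below occur in later work of Zhang and
Pang~\cite[Definition~19]{ZP20}, where they serve a modal characterisation. Our
simplification consists in identifying them with the iterates of $\rho$ by gluing
alone.

Simulation algorithms based on linear programming (LP) are given by Zhang et
al.~\cite{ZHEJ08} for probabilistic automata and by Chatterjee et
al.~\cite{CdAMR10} for turn-based games. Our polynomial time bound follows their
scheme and uses the LP of~\cite{ZP12}. Our lower bound comes from observing that
PA-simulation can express Blackwell's condition~\cite{Bla56} for approaching a
single point in a game with vector payoffs. That this condition is hard to check
is due to Mannor and Tsitsiklis~\cite{MT09}; we write out a reduction to keep the
paper self-contained. We are not aware of an earlier report of the errors
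in~\cite{ZP12}.

\paragraph{Structure of the paper.}
Sect.~\ref{sec:prelim} fixes the notation and proves the gluing lemma.
Sect.~\ref{sec:gcpp} contains the proof of the main theorem.
Sect.~\ref{sec:decide}, on which that proof does not depend, deals with
complexity. Sect.~\ref{sec:conclusion} sums up.

\section{Preliminaries}
\label{sec:prelim}

For a finite set $U$, let $\dist(U)$ denote the set of probability distributions
on $U$. Relations are composed from left to right, so $(x,z)\in R\comp R'$ if
$x\mathrel{R}y\mathrel{R'}z$ for some~$y$. The notions in this section are those
of~\cite{ZP12}.

\begin{definition}
A \emph{probabilistic game structure} $\G=\word{S,s_0,\Lab,\A,\step}$ consists of
a finite state set $S$, an initial state $s_0$, a labelling
$\Lab:S\to2^{\Prop}$ over a finite set of propositions, a product
$\A=\A_\pone\times\A_\ptwo$ of finite nonempty action sets for players $\pone$
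and $\ptwo$, and a transition function $\step:S\times\A\to\dist(S)$.
\end{definition}

The initial state plays no part below. The \emph{mixed actions} of the two
players form the sets $\Pi_\pone=\dist(\A_\pone)$ and
$\Pi_\ptwo=\dist(\A_\ptwo)$. The letter $\pi$ always ranges over $\Pi_\pone$ and
the letter $\sigma$ over $\Pi_\ptwo$. We identify an action with its point
distribution, and put
\[
\step(s,\pi,\sigma)=\sum_{a\in\A_\pone,\ b\in\A_\ptwo}\pi(a)\,\sigma(b)\,\step(s,\word{a,b}).
\]

Let $R\subseteq U\times V$ be a relation between finite sets. Its
\emph{lifting}~\cite{JL91} relates $\Delta\in\dist(U)$ to $\Theta\in\dist(V)$,
written $\Delta\lift{R}\Theta$, if some $w:U\times V\to[0,1]$ vanishes outside
$R$ and has marginals $\sum_y w(x,y)=\Delta(x)$ and $\sum_x w(x,y)=\Theta(y)$.
Such a $w$ is called a \emph{weight function}.

\begin{lemma}[gluing]\label{lem:glue}
If $\Delta\lift{R}\Theta$ and $\Theta\lift{R'}\Gamma$, then
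$\Delta\lift{R\comp R'}\Gamma$.
\end{lemma}
\begin{proof}
From the two weight functions $w$ and $w'$, define
\[
w''(x,z)=\sum_{y:\ \Theta(y)>0}\frac{w(x,y)\,w'(y,z)}{\Theta(y)}.
\]
This vanishes outside $R\comp R'$. Since $w(x,y)=w'(y,z)=0$ whenever
$\Theta(y)=0$, summing over $z$ gives $\Delta(x)$ and summing over $x$ gives
$\Gamma(z)$. \qed
\end{proof}

\begin{definition}\label{def:sim}
A relation $R\subseteq S\times S$ is a \emph{PA-$\pone$-simulation}, or briefly a
PA-simulation, if every $(s,t)\in R$ satisfies $\Lab(s)=\Lab(t)$ and
\begin{equation}\label{eq:sim}
\forall\pi\ \exists\pi'\ \forall\sigma'\ \exists\sigma:\quad
\step(s,\pi,\sigma)\lift{R}\step(t,\pi',\sigma').
\end{equation}
\end{definition}

\subsection*{Partition Pairs}

A \emph{partition pair} $X=(\Sigma,\porder)$ is a partition $\Sigma$ of $S$ into
nonempty blocks, together with a partial order $\porder$ on the blocks. We write
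$s\Sim_X t$ if $s\in P$ and $t\in Q$ for blocks $P\porder Q$. For two partition
pairs, $(\Sigma',\porder')\leq(\Sigma,\porder)$ means that each block
$P\in\Sigma'$ lies in a block $\hat P\in\Sigma$, and that $P\porder'Q$ implies
$\hat P\porder\hat Q$.

Partition pairs are just preorders in another form. Each $\Sim_X$ is a preorder,
and each preorder on $S$ equals $\Sim_X$ for exactly one $X$, whose blocks are
the classes of mutually related states. Moreover,
\begin{equation}\label{eq:order}
Y\leq X\quad\text{iff}\quad{\Sim_Y}\subseteq{\Sim_X}.
\end{equation}
Indeed, the inclusion puts each block of $Y$ inside a block of $X$, by
antisymmetry, and once the blocks are nested the condition on the two orders
restates the inclusion.

\section{Solving GCPP by Gluing}
\label{sec:gcpp}

We first recall the refinement operator. A distribution $\Delta\in\dist(S)$
induces a distribution on any partition $\Sigma$, given by
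$\Delta_\Sigma(P)=\sum_{s\in P}\Delta(s)$.

\begin{definition}\label{def:rho}
Let $X=(\Sigma,\porder)$. A partition pair $Y\leq X$ is \emph{stable on} $X$ if
$s\Sim_Y t$ implies
\begin{equation}\label{eq:block}
\forall\pi\ \exists\pi'\ \forall\sigma'\ \exists\sigma:\quad
\step(s,\pi,\sigma)_\Sigma\lift{\porder}\step(t,\pi',\sigma')_\Sigma.
\end{equation}
The largest $Y\leq X$ that is stable on $X$ is denoted by $\rho(X)$.
\end{definition}

This is~\cite[Definition~5]{ZP12}, where the last two quantifiers are written as
a Smyth order. We have to show that a largest $Y$ exists. For $R\subseteq S\times
S$, put
\[
F(R)=\set{(s,t)\in R\mid (s,t)\text{ satisfies~\eqref{eq:sim}}}.
\]

\begin{lemma}\label{lem:rho}
For every partition pair $X$, the pair $\rho(X)$ exists and
${\Sim_{\rho(X)}}=F(\Sim_X)$.
\end{lemma}
\begin{proof}
Let $X=(\Sigma,\porder)$ and $R={\Sim_X}$. Consider the membership relation
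${\in}\subseteq S\times\Sigma$ and its converse $\ni$. Placing weight $\Delta(s)$
on the pair formed by $s$ and its block shows that
$\Delta\lift{\in}\Delta_\Sigma$ and $\Delta_\Sigma\lift{\ni}\Delta$ for every
$\Delta\in\dist(S)$. Since $R={\in}\comp{\porder}\comp{\ni}$ and
${\porder}={\ni}\comp R\comp{\in}$, Lemma~\ref{lem:glue} gives
\[
\Delta_\Sigma\lift{\porder}\Theta_\Sigma\quad\text{iff}\quad\Delta\lift{R}\Theta.
\]
So~\eqref{eq:block} is equivalent to~\eqref{eq:sim}. By~\eqref{eq:order}, the
pairs $Y\leq X$ that are stable on $X$ therefore correspond to the preorders
contained in $F(R)$, and it is enough to show that $F(R)$ is itself a preorder.

For reflexivity take $\pi'=\pi$, $\sigma=\sigma'$ and a diagonal weight function.
For transitivity let $(s,t),(t,u)\in F(R)$. Given $\pi$, the first pair supplies
$\pi'$, for which the second supplies $\pi''$. Given $\sigma''$, the second pair
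supplies $\sigma'$, for which the first supplies $\sigma$. Then
\[
\step(s,\pi,\sigma)\lift{R}\step(t,\pi',\sigma')\lift{R}\step(u,\pi'',\sigma''),
\]
and $(s,u)\in F(R)$ by Lemma~\ref{lem:glue}, because $R\comp R=R$. \qed
\end{proof}

Let $\Sigma_0$ be the partition of $S$ by labels, and let $\Id$ be the identity
relation. The following is~\cite[Theorem~1]{ZP12}. The intersection is the meet
with respect to $\leq$.

\begin{theorem}\label{thm:main}
For every PGS $\G$, the partition pair
$X=\bigcap_{i\in\Nat}\rho^i((\Sigma_0,\Id))$ induces the largest
PA-$\pone$-simulation $\Sim_X$ on $\G$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:rho}, the $i$-th iterate induces $R_i=F^i(R_0)$, where
$R_0=\set{(s,t)\mid\Lab(s)=\Lab(t)}$. These relations decrease, so $F(R_j)=R_j$
for some $j\leq|S|^2$, and then ${\Sim_X}=R_j$. By Definition~\ref{def:sim}, the
PA-$\pone$-simulations are exactly the relations $R\subseteq R_0$ with $F(R)=R$.
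Thus $R_j$ is one of them. If $R$ is any of them and $R\subseteq R_i$, then
$R=F(R)\subseteq F(R_i)=R_{i+1}$, since a weight function for $R$ is also one for
$R_i$. By induction, $R\subseteq R_j$. \qed
\end{proof}

\section{Deciding PA-$\pone$-Simulation}
\label{sec:decide}

We now turn to the cost of computing the limit. In this section a PGS is given by
its transition table, with rational probabilities written in binary.

The algorithm of~\cite{ZP12} relies on Lemma~8 of that paper, according to which
the first quantifier in~\eqref{eq:block} may be restricted to deterministic
actions. The answers to the individual actions $a$ are meant to be averaged into
an answer to $\pi$. However, the mixed action $\sigma$ in these answers may
depend on $a$, whereas an answer to $\pi$ needs one $\sigma$ for all $a$. The
game of matching pennies shows that the lemma is false.

\begin{example}\label{ex:pennies}
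Take states $s,t,z$, of which $t$ and $z$ are absorbing and only $z$ has a
nonempty label. Both players have actions $0$ and $1$. From $s$ the game moves to
$z$ if the two actions agree, and to $t$ otherwise. For every action $a$ we have
$\step(s,a,1-a)=\step(t,\pi',\sigma')$, so $(s,t)$ passes the restricted test on
every partition pair. The uniform mixed action, however, leads from $s$ to $z$
with probability $\frac12$ against every $\sigma$, while $t$ cannot reach $z$.
Hence $(s,t)$ violates~\eqref{eq:block} on $(\Sigma_0,\Id)$ and belongs to no
PA-$\pone$-simulation.
\end{example}

The next result shows that no polynomial-time repair is to be expected.

\begin{theorem}\label{thm:hard}
Given a PGS, including its action sets, and states $s,t$, it is coNP-hard to
decide whether $(s,t)$ belongs to the largest PA-$\pone$-simulation. This holds
even with a single proposition.
\end{theorem}
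\begin{proof}
We reduce from unsatisfiability. Let $\varphi$ be a nonempty set of nonempty
clauses. An \emph{occurrence} is a pair $(C,l)$ of a clause $C\in\varphi$ and a
literal $l\in C$; we number the occurrences $1,\dots,N$. The actions of player
$\pone$ are the literals, of both signs, over the variables occurring in
$\varphi$. The actions of player $\ptwo$ are the clauses and the occurrences. If
$(C,l)$ is the $i$-th occurrence, put
\[
M_i(a,b)=
\begin{cases}
\phantom{-}1&\text{if $b=C$, or if $b=(C,l)$ and $a=l$,}\\
-1&\text{if $b=(C,l)$ and $a=\neg l$,}\\
\phantom{-}0&\text{otherwise.}
\end{cases}
\]
The states are $s,t,q_0,\dots,q_N$, and the single proposition holds only in
$q_0$. Under all actions $q_0$ stays put, and $q_i$ moves to $q_{i-1}$ for
$i\geq1$. For $1\leq i\leq N$ let
\[
\step(s,a,b)(q_i)=\frac{1+M_i(a,b)}{2N},\qquad \step(t,a,b)(q_i)=\frac1{2N}.
\]
These numbers lie in $[0,\frac1N]$, and in both cases the remaining probability
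goes to~$q_0$. The construction takes polynomial time.

No PA-$\pone$-simulation relates $q_i$ to $q_j$ for $i\neq j$, since after
$\min(i,j)$ steps it would relate states with different labels. Its lifting
therefore relates two distributions on $\set{q_0,\dots,q_N}$ only if they are
equal. So if it contains $(s,t)$, then for every $\pi$ there is a $\sigma$ for
which $\step(s,\pi,\sigma)$ is the unique successor distribution of $t$.
Conversely, this condition makes $\Id\cup\set{(s,t)}$ a PA-$\pone$-simulation.
With $d_l=\pi(l)-\pi(\neg l)$, the condition says that for every $\pi$ some
$\sigma\in\Pi_\ptwo$ solves
\begin{equation}\label{eq:sat}
\sigma(C)+d_l\cdot\sigma(C,l)=0\qquad\text{for all occurrences }(C,l).
\end{equation}
We show that this is so exactly when $\varphi$ is unsatisfiable.
\begin{itemize}
\item Suppose $\varphi$ has a satisfying assignment, and let $\pi$ be uniform on
its true literals. Every clause $C$ contains a literal with $d_l>0$,
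so~\eqref{eq:sat} forces $\sigma(C)=0$. As no $d_l$ is zero, it then forces
$\sigma(C,l)=0$ for all occurrences. Hence no distribution $\sigma$
solves~\eqref{eq:sat}.
\item Suppose $\varphi$ is unsatisfiable, and let $\pi$ be arbitrary. If $d_l=0$
for some occurrence $(C,l)$, the point distribution on $(C,l)$
solves~\eqref{eq:sat}. Otherwise, declaring $l$ true when $d_l>0$ defines an
assignment, which falsifies some clause $C$. Give weight $1$ to $C$, weight
$-1/d_l>0$ to $(C,l)$ for each $l\in C$, and weight $0$ to all other actions.
Normalising yields a solution of~\eqref{eq:sat}. \qed
\end{itemize}
\end{proof}

The LP of~\cite[Lemmas~9 and~11]{ZP12} is sound as a test of one fixed mixed
action $\pi$. We state it on states rather than blocks, and include the proof.

\begin{lemma}\label{lem:lp}
Fix $R\subseteq S\times S$, states $s,t$ and $\pi\in\Pi_\pone$. The part
of~\eqref{eq:sim} that follows $\forall\pi$ holds iff there are
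$\pi'\in\Pi_\pone$ and, for each $b\in\A_\ptwo$, a mixed action
$\sigma_b\in\Pi_\ptwo$ and a function $w_b\geq0$ on $S\times S$ vanishing outside
$R$, such that for all $u\in S$
\begin{equation}\label{eq:lp}
\sum_{v\in S}w_b(u,v)=\step(s,\pi,\sigma_b)(u),\qquad
\sum_{v\in S}w_b(v,u)=\step(t,\pi',b)(u).
\end{equation}
\end{lemma}
\begin{proof}
For necessity, take $\sigma'=b$ for each $b$. For sufficiency, answer $\sigma'$
by $\sigma=\sum_b\sigma'(b)\sigma_b$. Averaging~\eqref{eq:lp}, with $\pi$ and
$\pi'$ fixed, shows that $\sum_b\sigma'(b)w_b$ is the required weight
function. \qed
\end{proof}

A PGS is \emph{turn-based} if in each state the transition depends on the action
of at most one player~\cite{ZP10}. This includes the case $|\A_\ptwo|=1$.

\begin{theorem}\label{thm:upper}
The largest PA-$\pone$-simulation of a PGS with rational probabilities is
computable in polynomial space. If the PGS is also turn-based, it is computable
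in polynomial time, by solving $\bigO(|S|^4\cdot|\A_\pone|)$ LP problems, each
with $\bigO(|\A_\pone|+|\A_\ptwo|^2+|S|^2\cdot|\A_\ptwo|)$ variables and
constraints.
\end{theorem}
\begin{proof}
Start from $R=R_0$ and replace $R$ by $F(R)$ until nothing changes. By the proof
of Theorem~\ref{thm:main}, this gives the largest PA-$\pone$-simulation after
$\bigO(|S|^2)$ rounds, each of which tests~\eqref{eq:sim} for at most $|S|^2$
pairs. For one pair, the conditions of Lemma~\ref{lem:lp} form a system
$A(\pi)x=c$, $x\geq0$, of the stated size. Here $x$ lists the entries of $\pi'$,
the $\sigma_b$ and the $w_b$, and the entries of $A(\pi)$ are affine in $\pi$.
The pair passes iff the system is solvable for every $\pi$.

\smallskip\noindent\emph{Space complexity.}
By Farkas' lemma~\cite{Sch86}, the system is unsolvable iff some real vector $y$
has $y^{\top}A(\pi)\geq0$ and $y^{\top}c<0$. Failure of the pair is thus an
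existential sentence over the reals, in $\pi$ and $y$, of polynomial size. Such
sentences are decidable in polynomial space~\cite{Can88}.

\smallskip\noindent\emph{Time complexity.}
In a turn-based PGS, $\step(s,\pi,\sigma_b)$ is a linear function of $\pi$ alone
or of $\sigma_b$ alone. Then~\eqref{eq:lp} is linear in $(\pi,x)$ jointly, so the
mixed actions $\pi$ for which the system is solvable form a convex set. It
therefore suffices to test the $|\A_\pone|$ deterministic actions. Each test is a
rational LP, which is solvable in polynomial time~\cite{Kar84}. \qed
\end{proof}

\paragraph{Remark.}
Our count of LP problems exceeds the one stated in~\cite{ZP12} by a factor $|S|$,
since that paper allows only $|S|$ rounds. Its Algorithm~2, like the explicit
formula for $\rho$ in the proof of its Lemma~5, never removes a pair of states
lying in different blocks. The following example shows that $\rho$ must remove
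such pairs, so that the formula is incorrect, and that the number of rounds can
be quadratic even with one player.

\begin{example}\label{ex:cycles}
For $k\geq2$, take states $u_i$ ($i\in\Int_k$), states $v_j$ ($j\in\Int_{k+1}$)
and an absorbing state $z$, the only one with a nonempty label. Player $\ptwo$
has one action, and player $\pone$ has two. Action \emph{go} moves $u_i$ to
$u_{i+1}$ and $v_j$ to $v_{j+1}$. Action \emph{exit} leads to $z$ from $u_0$ and
from each $v_j$ with $j\neq0$, and acts as \emph{go} elsewhere.

A pair $(u_i,v_j)\in R_r$ stays in $R_{r+1}$ iff $(i,j)\neq(0,0)$ and
$(u_{i+1},v_{j+1})\in R_r$. The two conditions are needed to answer \emph{exit}
and \emph{go} respectively. They suffice because $v_j$ can copy $\pi$ if $i=0$
and play \emph{go} otherwise. As $k$ and $k+1$ are coprime, it follows that
$(u_{-r},v_{-r})\in R_r\setminus R_{r+1}$ for $0\leq r<k(k+1)$. So there are at
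least $k(k+1)$ proper refinements on $2k+2$ states. The last of these pairs is
$(u_1,v_1)$. Its states lie in different blocks from the first round on, since
$v_1$ can move to $z$ and $u_1$ cannot.
\end{example}

\section{Conclusion}
\label{sec:conclusion}

Gluing of weight functions identifies the refinement operator on partition pairs
with the one-step simulation condition on preorders, and the theorem of Zhang and
Pang follows in a few lines. The chain of refinements has polynomial length, but
in a concurrent game each step quantifies over all mixed actions, and membership
in the limit is coNP-hard. For rational probabilities, polynomial space suffices
in general and polynomial time suffices for turn-based games. Our reduction uses
action sets that grow with the input, so it does not settle the complexity for a
bounded number of actions.

\end{document}
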